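# Robust Dynamic Staffing with Predictions That Can Miss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform hires over $T$ days, from pools that shrink over time, to meet a demand revealed at the end. Each day it sees a prediction interval for that demand. Feng, Manshadi, Niazadeh and Neyshabouri (2025) gave a polynomial-time minimax optimal algorithm for the case in which no interval misses. We allow the interval of day $t$ to miss with probability up to $\delta_t$, where misses are undetectable and arbitrarily correlated.

We give a deterministic polynomial-time algorithm that is exactly minimax optimal in two regimes. The first allows any costs and requires $\delta_1\le\dots\le\delta_T$, which includes every common confidence level. The second allows any $\delta_t$ and requires overstaffing to be at least as costly as understaffing. On every instance, misses add $O(\max_t\delta_t)$ to the cost. The previous bound was $O(\sum_t\delta_t)$, and we show that the previous algorithm can be suboptimal by a factor of $(T+1)/2$. Outside the two regimes, computing the minimax cost is NP-hard even with one pool.

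## 1. Introduction

A newsvendor who may order several times faces a question of timing. Early orders rest on poor forecasts, and late orders may find no supply. The same tension arises when a platform books gig workers for a future operating day.

**Staffing with adversarial predictions.** Feng et al. (2025), henceforth FMNN, model the forecasts as intervals of known width chosen by an adversary. Their main theorem shows that a small linear program (LP) gives the minimax cost, and that an online emulation of its solution attains this cost.

Their model lets interval $t$ miss the demand with probability $\delta_t$, but the theorem is proved for $\delta_t=0$. For positive $\delta_t$, a union bound gives an extra cost of $O(\sum_t\delta_t)$. They obtain $O(\max_t\delta_t)$ only if the platform detects each miss before hiring. The follow-up work of Chen et al. (2025) also assumes that every interval is valid.

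This gap matters at ordinary confidence levels. The experiments of FMNN use 95% intervals over 14 days, for which $\sum_t\delta_t=0.7$.

> *Can a minimax optimal staffing algorithm be computed efficiently when intervals miss and the platform cannot tell which ones do?*

**Our main contributions.** Let $c$ and $C$ be the unit costs of understaffing and overstaffing.

> **(Informal) Main Result.** A polynomial-size LP, followed by an online emulator, is minimax optimal under undetectable misses whenever $C\ge c$ or $\delta_1\le\dots\le\delta_T$. Without these conditions, the minimax cost is NP-hard to compute.

More precisely:

1. Theorem 1 proves exact optimality in both regimes, including against randomized algorithms. Its case $\boldsymbol\delta=\mathbf 0$ recovers Theorem 1 of FMNN. On every instance, it also removes the factor $T$ from the extra cost of undetected misses.
2. For a common miss probability, Corollary 1 gives the minimax cost in closed form in terms of the FMNN value.
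3. Proposition 1 shows that a new algorithm is needed, because the FMNN algorithm can pay $(T+1)/2$ times the optimum.
4. Theorem 2 extends exact optimality to convex costs for nondecreasing $\delta_t$. Theorem 3 proves the hardness result.

### 1.1. Summary of our Techniques

**Quotas.** The FMNN emulator intersects all past intervals, so one bad interval can stop hiring permanently. We instead give each prediction a *quota* $v_t$, the most it may change the final workforce. The quota both reserves supply for day $t$ and bounds the damage of a miss on that day. Our LP therefore charges for it in proportion to $\delta_t$.

**Emulation in order of width.** A wide but reliable interval may arrive after a narrow but unreliable one. We define the target workforce by processing the intervals from widest to narrowest. Since prediction $t$ moves this target by at most $v_t$, the target can still be reached online.

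**Lower bounds.** We build on the single-switch sequences of FMNN, but pair them with demands that they miss. LP duality then turns any algorithm into a price for each miss, and a greedy construction turns these prices into quotas.

### 1.2. Practical & Managerial Insights

Suppose all intervals have the same miss probability $\delta$. Then one policy is optimal for every $\delta\le\min\{c,C\}/(c+C)$, including $\delta=0$. In this range the platform need not know $\delta$, and protection against misses does not raise its worst-case cost on correct predictions. Above the threshold, it is optimal to ignore the predictions.

Further related work is discussed in Section EC.1.

## 2. Preliminaries

We use the fluid base model of FMNN. Write $[T]=\{1,\dots,T\}$, $[0:T]=\{0,\dots,T\}$ and $z^+=\max\{z,0\}$.

**Setting & notations.** Pool $i\in[n]$ has size $s_i$ and availability rates $1\ge\rho_{i1}\ge\dots\ge\rho_{iT}\ge0$. On day $t$ the platform irrevocably hires $x_{it}\ge0$ workers from pool $i$. A profile is *feasible* if
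$$\sum_{t\in[T]}x_{it}/\rho_{it}\le s_i\qquad\text{for all }i,$$
with no hiring where $\rho_{it}=0$. If the total workforce is $X$ and the demand is $d\in[L_0,R_0]\subseteq\mathbb R_+$, the cost is
$$c\cdot(d-X)^++C\cdot(X-d)^+,\qquad c,C>0.$$
Put $m=\max\{c,C\}$.

**Predictions and misses.** Before hiring on day $t$, the platform sees $\mathcal P_t=[L_t,R_t]$ with $R_t-L_t\le\Delta_t$. Given a bias allowance $\varepsilon_t\ge0$, day $t$ *misses* if $d\notin[L_t-\varepsilon_t,R_t+\varepsilon_t]$. A *scenario* is a pair $\omega=(\boldsymbol{\mathcal P},d)$, and $M=M(\omega)$ is its set of missing days.

**Assumption 1.** The adversary chooses any distribution over scenarios such that $\Pr[t\in M]\le\delta_t$ for every $t\in[T]$.

All parameters, including $\delta_t\in[0,1]$, are known in advance. Define the effective widths
$$W_0=R_0-L_0,\qquad W_t=\min\{W_0,\Delta_t+2\varepsilon_t\},\qquad \overline W_k=\min_{t\in[0:k]}W_t .$$

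**Definition 1 (Cost guarantee).** The cost guarantee of a feasible, possibly randomized, online algorithm is the supremum of its expected cost under Assumption 1. The infimum of this quantity over algorithms is $\mathrm{OPT}(\boldsymbol\delta)$. An algorithm attaining it is *minimax optimal*.

**The benchmark without misses.** Call a pair of tolerances $o,u\ge0$ *attainable* if some feasible profile $h$, with cumulative hires $H_k=\sum_i\sum_{t\le k}h_{it}$, satisfies
$$H_k\le R_0-\overline W_k+o\quad(k\in[T]),\qquad H_T\ge R_0-u. \tag{1}$$
Let $\Gamma^*$ be the least $\Gamma\ge0$ for which $(\Gamma/C,\Gamma/c)$ is attainable. This is the value of the program LP-single-switch of FMNN. Their Theorem 1 states that $\mathrm{OPT}(\mathbf 0)=\Gamma^*$ and that their emulator attains it. Our proofs do not use that theorem.

### 2.1. Discussion on the Model Primitives

Assumption 1 is the $(\boldsymbol\varepsilon,\boldsymbol\delta)$-consistency condition of FMNN, with the probability taken jointly over demand and predictions. This is *marginal* coverage, the guarantee that conformal prediction supplies.

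In the shock model of their Section EC.3, the demand is instead fixed before the misses are drawn. Our upper bounds also hold there, while our exact lower bounds use a random demand. Remark 1 shows that, for a common $\delta$, fixing the demand changes the optimum by at most a factor of two.

## 3. Minimax Optimal Algorithm in the Base Model

### 3.1. Warmup: The Cost of One Bad Interval

Take $T\ge2$, $c=C=1$, $[L_0,R_0]=[0,1]$, $\varepsilon_t=0$ and $\Delta_t=1-t/T$. There is one pool, with $\rho_t=1/t$ and $s=(T+1)/2$. Let $\delta_t=\delta\le1/T$ for all $t$.

**Proposition 1.** *On this instance $\mathrm{OPT}(\boldsymbol\delta)=\delta$. The LP-single-switch-Emulator of FMNN has cost guarantee at least $(T+1)\delta/2$, even against a fixed demand.*

*Proof.* With $o=u=0$, condition (1) says that $H_k\le k/T$ and $H_T=1$. The supply used is
$$\sum_t t\,h_t=T-\sum_{k<T}H_k\ge\frac{T+1}{2},$$
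with equality exactly when $H_k=k/T$ for all $k$. Thus $\Gamma^*=0$, and $h_t=1/T$ is the unique optimal solution. On day $t$, the FMNN emulator therefore raises its workforce to $t/T-(1-\min_{\tau\le t}R_\tau)$ if it is below that level.

Fix $d=1$ and $\mathcal P_t=[t/T,1]$. Take $T$ disjoint events of probability $\delta$, and on the $k$th replace $\mathcal P_k$ by $\{(k-1)/T\}$. On that event the emulator stops at $(k-1)/T$ workers. Its expected cost is
$$\delta\sum_{k\in[T]}\frac{T-k+1}{T}=\frac{(T+1)\delta}{2}.$$
The value of $\mathrm{OPT}(\boldsymbol\delta)$ follows from Corollary 1 below. ∎

For $T=14$ and $\delta=0.05$, these costs are $0.375$ and $0.05$. An optimal rule here is to hire toward the current $L_t$, but never more than $1/T$ in one day. Each miss then costs at most $1/T$. The next subsection finds the right daily limits in general.

### 3.2. Optimal Staffing via Quotas

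We add an index $t=0$ for workers hired unconditionally on day 1, and set $\rho_{i0}=\rho_{i1}$. An *$(o,u)$-plan* is an array $\tilde x_{it}\ge0$, for $i\in[n]$ and $t\in[0:T]$, whose quotas $v_t=\sum_i\tilde x_{it}$ satisfy
$$\sum_{t\in[0:T]}\tilde x_{it}/\rho_{it}\le s_i\qquad(i\in[n]), \tag{P1}$$
$$\sum_{t\in[0:T]:\,W_t\ge W_k}v_t\le R_0-W_k+o\qquad(k\in[0:T]), \tag{P2}$$
$$\sum_{t\in[0:T]}v_t\ge R_0-u. \tag{P3}$$
For a price $\mu>0$, define
$$\mathrm{LP}(\mu)=\min\Big\{\Gamma+\mu\sum_{t\in[T]}\delta_tv_t\ :\ \Gamma\ge0,\ \tilde x\text{ is a }(\Gamma/C,\Gamma/c)\text{-plan}\Big\}.$$
This program has $O(nT)$ variables and $O(n+T)$ constraints besides nonnegativity. It is feasible, as $\tilde x=0$ and $\Gamma=cR_0$ show.

The next three lemmas are proved in Section EC.2. The first holds for arbitrary miss probabilities.

**Lemma 1.** *Every online algorithm has cost guarantee at least $\mathrm{LP}(C)$.*

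The second constructs a plan that relies as little as possible on late predictions. The third gives the matching lower bound.

**Lemma 2.** *If $(o,u)$ is attainable, there is an $(o,u)$-plan, called an* earliest plan, *such that*
$$\sum_{t>k}v_t=(\overline W_k-o-u)^+\qquad\text{for all }k\in[0:T].$$

**Lemma 3.** *For every online algorithm there is an attainable pair $(o,u)$ with the following property. For each $k\in[0:T]$, some scenario $\omega_k$ has no miss on days $1,\dots,k$ and has expected cost at least*
$$\Phi_k(o,u):=\max\Big\{C\cdot\max\{o,\overline W_k-u\},\ \ c\cdot\max\{u,\overline W_k-o\}\Big\}.$$

We now turn a plan into an online algorithm. List the days as $\sigma(1),\dots,\sigma(T)$ so that $W_{\sigma(1)}\ge\dots\ge W_{\sigma(T)}$. For $a\in(\mathbb R\cup\{-\infty\})^T$, define $F(a)=y_T$, where
$$y_0=v_0,\qquad y_j=\min\Big\{y_{j-1}+v_{\sigma(j)},\ \max\{y_{j-1},\,a_{\sigma(j)}+o\}\Big\}. \tag{2}$$
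Step $j$ moves up toward $a_{\sigma(j)}+o$ by at most one quota. An input of $-\infty$ causes no move.

> **Procedure 1: Quota Emulator.** *Input:* an $(o,u)$-plan $\tilde x$.
>
> On day 1, hire $\tilde x_{i0}$ workers from each pool $i$, and set $X_0=v_0$. Then, on each day $t\in[T]$:
> 1. Set $\ell_t=\max\{L_0,L_t-\varepsilon_t\}$.
> 2. Set $X_t=F(\ell_1,\dots,\ell_t,-\infty,\dots,-\infty)$.
> 3. Hire $(X_t-X_{t-1})\,\tilde x_{it}/v_t$ workers from each pool $i$, or none if $v_t=0$.

**Lemma 4.** *Procedure 1 is feasible. In every scenario, its final workforce $X$ satisfies*
$$X-d\le o+\sum_{t\in M}v_t\qquad\text{and}\qquad d-X\le u+\sum_{t\in M}v_t .$$

*Proof.* **Feasibility.** The computations of $X_{t-1}$ and $X_t$ differ only in input $t$, which changes from $-\infty$ to $\ell_t$. This raises the output of the corresponding step of (2) by an amount in $[0,v_t]$. Every later step is nondecreasing and 1-Lipschitz in $y_{j-1}$. Hence $0\le X_t-X_{t-1}\le v_t$.

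Step 3 therefore hires between $0$ and $\tilde x_{it}$ workers from pool $i$, and (P1) gives feasibility. The final workforce is $X=F(\ell_1,\dots,\ell_T)$.

**Cost.** Run (2) with $a=(\ell_1,\dots,\ell_T)$, and put
$$S_j=v_0+\sum_{r\in[j]}v_{\sigma(r)},\qquad E_j=\sum_{r\in[j]:\,\sigma(r)\in M}v_{\sigma(r)}.$$
We show by induction that
$$S_j-(R_0-d)-E_j\ \le\ y_j\ \le\ d+o+E_j. \tag{3}$$
For $j=0$, use $L_0\le d\le R_0$ and $v_0\le L_0+o$, which follows from (P2) with $k=0$.

Let $j\ge1$ and $t=\sigma(j)$. If $t\in M$, then (3) follows from $y_{j-1}\le y_j\le y_{j-1}+v_t$.

If $t\notin M$, then $\ell_t\le d\le\ell_t+W_t$. The upper bound follows from $y_j\le\max\{y_{j-1},\ell_t+o\}$. For the lower bound, use $y_j\ge\min\{y_{j-1}+v_t,\ell_t+o\}$. The first term is large enough by induction. For the second, (P2) gives $S_j\le R_0-W_t+o$, so
$$\ell_t+o\ge d-W_t+o\ge S_j-(R_0-d).$$
This proves (3). Taking $j=T$ and applying (P3) finishes the proof. ∎

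> **Algorithm 1: LP-Quota-Emulator.** Find an optimal solution $(\tilde x,\Gamma)$ of $\mathrm{LP}(m)$. Run Procedure 1 on $\tilde x$ with $o=\Gamma/C$ and $u=\Gamma/c$.

**Theorem 1.** *LP-Quota-Emulator is deterministic and feasible, and runs in polynomial time. If*

*(a) $C\ge c$, or*

*(b) $\delta_1\le\dots\le\delta_T$,*

*then it is minimax optimal and $\mathrm{OPT}(\boldsymbol\delta)=\mathrm{LP}(m)$. On every instance, its cost guarantee is at most*
$$\mathrm{LP}(m)\le\min\Big\{\frac mC\,\mathrm{OPT}(\boldsymbol\delta),\ \ \Gamma^*+mW_0\max_t\delta_t\Big\}. \tag{4}$$

#### 3.2.1. Proof of Theorem 1

The algorithm solves one LP and then performs $O(n+T)$ operations per day. By Lemma 4 it is feasible, and its cost in each scenario is at most $\Gamma+m\sum_{t\in M}v_t$. Taking expectations bounds its guarantee by $\mathrm{LP}(m)$, whatever the correlation between misses.

Comparing objectives gives $\mathrm{LP}(m)\le(m/C)\,\mathrm{LP}(C)$. Together with Lemma 1, this proves the first bound in (4). Case (a) follows, since there $m=C$. For the second bound, an earliest plan for $(\Gamma^*/C,\Gamma^*/c)$ is feasible for the LP and has $\sum_{t\ge1}v_t\le W_0$.

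Now assume (b). Set $\delta_0=0$, $\delta_{T+1}=1$ and $\pi_k=\delta_{k+1}-\delta_k$ for $k\in[0:T]$. Then $\pi$ is a probability vector with $\sum_{k<t}\pi_k=\delta_t$. Define
$$G(\Gamma)=\Gamma+m\sum_{k\in[0:T]}\pi_k\big(\overline W_k-\Gamma/c-\Gamma/C\big)^+ .$$
Every plan satisfies $\sum_{t\in[T]}\delta_tv_t=\sum_k\pi_k\sum_{t>k}v_t$. Thus, for $\Gamma\ge\Gamma^*$, an earliest plan for $(\Gamma/C,\Gamma/c)$ has objective value $G(\Gamma)$. In particular, $\mathrm{LP}(m)\le G(\Gamma)$.

Conversely, fix any algorithm and take $(o,u)$ and $\omega_0,\dots,\omega_T$ from Lemma 3. Let the adversary play $\omega_k$ with probability $\pi_k$. Day $t$ can miss only if $k<t$, so Assumption 1 holds.

Put $\Gamma=\max\{Co,cu\}$. Since $o\le\Gamma/C$ and $u\le\Gamma/c$, we have $\Gamma\ge\Gamma^*$ and
$$\Phi_k(o,u)\ge\max\big\{\Gamma,\ C(\overline W_k-\Gamma/c),\ c(\overline W_k-\Gamma/C)\big\}=\Gamma+m\big(\overline W_k-\Gamma/c-\Gamma/C\big)^+ .$$
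The expected cost of the algorithm is therefore at least $G(\Gamma)$. Combining the two directions gives
$$\mathrm{OPT}(\boldsymbol\delta)=\mathrm{LP}(m)=\min_{\Gamma\ge\Gamma^*}G(\Gamma). \tag{5}$$
∎

### 3.3. A Common Confidence Level

Define
$$\Gamma_0=\frac{cC}{c+C}\,W_0,\qquad \bar\delta=\frac{\min\{c,C\}}{c+C}.$$
Here $\Gamma_0$ is the minimax cost with ample supply and no predictions.

**Corollary 1.** *If $\delta_t=\delta$ for all $t$, then*
$$\mathrm{OPT}(\boldsymbol\delta)=\Gamma^*+\min\{1,\delta/\bar\delta\}\cdot(\Gamma_0-\Gamma^*)^+ .$$
*Procedure 1, run on an earliest plan for $(\Gamma^*/C,\Gamma^*/c)$, is minimax optimal for all $\delta\le\bar\delta$ simultaneously. For $\delta\ge\bar\delta$, some optimal algorithm ignores the predictions.*

*Proof.* Only $\pi_0=\delta$ and $\pi_T=1-\delta$ can be nonzero. For $\Gamma\ge\Gamma^*$, the term $k=T$ of $G$ vanishes by Lemma 2. Hence
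$$G(\Gamma)=\Gamma+(\delta/\bar\delta)(\Gamma_0-\Gamma)^+.$$
If $\delta\le\bar\delta$, the minimum in (5) is attained at $\Gamma^*$. If $\delta\ge\bar\delta$, it is attained at $\max\{\Gamma^*,\Gamma_0\}$, where an earliest plan has $v_1=\dots=v_T=0$. In both cases, Lemma 4 shows that Procedure 1 attains the value. ∎

**Remark 1 (Fixed demand).** Lemma 4 holds scenario by scenario. Its proof uses nothing about the intervals on days in $M$, so $M$ may be enlarged to include any corrupted days. All our upper bounds therefore apply to the shock model of FMNN.

For a common $\delta$, they are within a factor of two of optimal there. Fix an algorithm, and let $f(\omega)$ be its expected cost in scenario $\omega$. A fixed-demand adversary can play $\omega_T$ surely. It can also play $\omega_0$ with probability $\delta$, and otherwise a miss-free scenario with the same demand. So it can force a cost of
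$$\max\{f(\omega_T),\,\delta f(\omega_0)\}\ \ge\ \tfrac12\big((1-\delta)f(\omega_T)+\delta f(\omega_0)\big)\ \ge\ \tfrac12\,\mathrm{OPT}(\boldsymbol\delta).$$

## 4. Extensions and Limits of Minimax Optimality

### 4.1. Convex Staffing Costs

Let the cost be $c((d-X)^+)+C((X-d)^+)$, where $c(\cdot)$ and $C(\cdot)$ are convex, nondecreasing and zero at zero. Accordingly, let
$$\Phi_k(o,u)=\max\big\{C(\max\{o,\overline W_k-u\}),\ c(\max\{u,\overline W_k-o\})\big\}.$$
This is a convex function of $(o,u)$.

**Theorem 2.** *Suppose $\delta_1\le\dots\le\delta_T$, and define $\pi$ as in Section 3.2.1. Then the minimax cost is the value of the convex program*
$$\min_{(o,u)\ \mathrm{attainable}}\ \sum_{k\in[0:T]}\pi_k\,\Phi_k(o,u).$$
*Procedure 1, run on an earliest plan for a minimizer, is minimax optimal.*

### 4.2. Hardness Outside the Two Regimes

When $c>C$ and later intervals are more reliable, (4) provides only an approximation. The next result shows that, unless P = NP, no LP constructible in polynomial time gives the exact value on all such instances.

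**Theorem 3.** *Computing $\mathrm{OPT}(\boldsymbol\delta)$ is NP-hard, even with one pool, $\boldsymbol\varepsilon=\mathbf 0$, linear costs with $c>C$, and $\delta_1\ge\dots\ge\delta_T$.*

Both theorems are proved in Section EC.2.

## 5. Conclusion & Future Directions

Limiting the influence of each prediction preserves exact minimax optimality when predictions can miss. This holds for every common confidence level, and for arbitrary confidence levels when $C\ge c$.

**Future research.** Our reduction shows weak NP-hardness and uses an exponentially large ratio $c/C$. It leaves open an approximation scheme for the general case, and an exact algorithm for bounded $c/C$. The exact value for a fixed demand also remains open, as do the models with several stations or costly releases under misses.

---

# Electronic Companion

## EC.1. Further Related Work

*Sequential interval predictions.* The model, the single-switch adversary, and the scheme of solving an LP and emulating its solution are due to FMNN. Chen et al. (2025) build on an earlier version of that paper. They obtain closed forms for a related ordering problem, and also treat competitive ratios, scale-dependent widths and changing ordering costs. Their intervals always contain the true parameter.

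*Decisions under coverage constraints.* Sun et al. (2024) evaluate online algorithms against the worst distribution consistent with one probabilistic interval. They observe that this criterion is a mixture of consistency and robustness. Yoshinaga and Kawase (2026) extend it to a nested hierarchy of predictions and study its dependence on accuracy. Our mixture of the scenarios $\omega_k$ follows their idea. Wang and Dobriban (2026) find the minimax action given one prediction set. In our problem the intervals arrive between irrevocable decisions, need not be nested, and may miss on any subset of days.

*Tools.* Gasparin and Ramdas (2024) merge arbitrarily dependent uncertainty sets by voting, aiming at coverage rather than decision cost. Bounding the influence of an observation is a basic idea of robust statistics (Huber 1964). The increments in the proof of Lemma 1 follow the greedy construction for polymatroids (Edmonds 1970). The upper bound in Theorem 2 uses a special case of the fact that comonotone sums are largest in convex order (Meilijson and Nádas 1979). We prove directly what we need from the last two.

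## EC.2. Missing Proofs

We first record that hiring earlier uses no more supply.

**Lemma EC.1.** *Let $0\le U_0\le\dots\le U_T$. Let $h$ be feasible with $H_k\le U_k$ for $k\in[T]$, and let $0\le Z\le H_T$. Then some $\tilde x\ge0$ satisfies (P1) and*
$$v_0+\dots+v_k=\min\{U_k,Z\}\qquad(k\in[0:T]).$$
*In particular, $\sum_tv_t=Z$ and $v_t\le U_t-U_{t-1}$, where $U_{-1}=0$.*

*Proof.* Arrange the hires of $h$ chronologically along $(0,H_T]$, and discard those beyond $Z$. Assign the remaining hires in $(U_{t-1},U_t]$ to index $t$, keeping their pools.

A hire made on day $k$ has position at most $H_k\le U_k$, so it receives an index $t\le k$. Since $\rho_{it}\ge\rho_{ik}$, the supply used does not increase. ∎

**Test sequences.** Let $\boldsymbol{\mathcal P}^{\mathrm{hi}}$ report $[R_0-\varepsilon_t-\Delta_t,\ R_0-\varepsilon_t]$ on each day $t$. For $y\in[0,W_0]$, this interval misses the demand $R_0-y$ exactly when $W_t<y$. Let $\boldsymbol{\mathcal P}^{k,y}$ agree with $\boldsymbol{\mathcal P}^{\mathrm{hi}}$ through day $k$ and report $\{R_0-y\}$ afterward.

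Given an algorithm, let $h$ be its expected profile on $\boldsymbol{\mathcal P}^{\mathrm{hi}}$, with cumulative hires $H_k$ and $H_0=0$. This profile is feasible by linearity. Because decisions are online and irrevocable, the expected final workforce on $\boldsymbol{\mathcal P}^{k,y}$ is at least $H_k$.

### EC.2.1. Proof of Lemma 1

Fix an algorithm with cost guarantee $V$, and let $f(\omega)$ be its expected cost in scenario $\omega$.

**Step 1: pricing misses.** Put $\mathcal W=\{W_0,\dots,W_T\}$. Let $\Omega$ consist of $(\boldsymbol{\mathcal P}^{\mathrm{hi}},R_0)$ and all scenarios $(\boldsymbol{\mathcal P}^{k,y},R_0-y)$ with $k\in[0:T]$ and $y\in\mathcal W$.

Maximizing $\mathbb E[f]$ over distributions on $\Omega$ that satisfy Assumption 1 is a finite LP. It is feasible because the first scenario has no miss, and its value is at most $V$. By strong duality, there are $\gamma\in\mathbb R$ and $\lambda_1,\dots,\lambda_T\ge0$ with
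$$\gamma+\sum_t\delta_t\lambda_t\le V,\qquad f(\omega)\le\gamma+\sum_{t\in M(\omega)}\lambda_t\quad(\omega\in\Omega).$$
The first scenario gives $\gamma\ge0$ and $H_T\ge R_0-\gamma/c$. The others give
$$H_k\le g_k(y):=R_0-y+\frac\gamma C+\frac1C\sum_{t\in[k]:\,W_t<y}\lambda_t .$$

Let $U_k=\min_{y\in\mathcal W}g_k(y)$, so that $H_k\le U_k$. Put $b_0=U_0=L_0+\gamma/C$, and $b_k=U_k-U_{k-1}$ for $k\in[T]$. Then $0\le b_k\le\lambda_k/C$ for $k\in[T]$.

**Step 2: the increments satisfy (P2).** Fix $y\in\mathcal W$ and define
$$A_k=\min_{y'\in\mathcal W,\ y'\le y}g_k(y'),\qquad B_k=\min_{y'\in\mathcal W,\ y'>y}g_k(y'),$$
where an empty minimum is $+\infty$. Let $e_k=A_k-U_k=(A_k-B_k)^+$. For $k\in[T]$ there are two cases.

- If $W_k\ge y$, then $A_k=A_{k-1}$. Hence $e_k=e_{k-1}-b_k$.
- If $W_k<y$, then $B_k=B_{k-1}+\lambda_k/C$ and $A_k\le A_{k-1}+\lambda_k/C$. Hence $e_k\le e_{k-1}$.

Since $e_T\ge0$ and $e_0=R_0-y+\gamma/C-b_0$, summing over $k$ yields
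$$\sum_{t\in[0:T]:\,W_t\ge y}b_t\le R_0-y+\gamma/C .$$

**Step 3: the plan.** Apply Lemma EC.1 with $Z=H_T$. The resulting quotas satisfy $v_t\le b_t$ and sum to $H_T$. We thus obtain a $(\gamma/C,\gamma/c)$-plan, and
$$\mathrm{LP}(C)\le\gamma+C\sum_{t\in[T]}\delta_tv_t\le\gamma+\sum_{t\in[T]}\delta_t\lambda_t\le V.$$
∎

### EC.2.2. Proof of Lemma 2

Take $h$ satisfying (1). Apply Lemma EC.1 with $U_k=R_0-\overline W_k+o$ and $Z=(R_0-u)^+$. Then (P1) and (P3) hold, and
$$\sum_{t>k}v_t=(Z-U_k)^+=(\overline W_k-o-u)^+.$$
If $u>R_0$, both of the last two expressions are zero.

For (P2), fix $k$. Let $j$ be the largest index such that $W_j\ge W_k$ and either $v_j>0$ or $j=0$. If $j\ge1$, then $U_j>U_{j-1}$, which forces $\overline W_j=W_j$. This equality also holds for $j=0$. The left side of (P2) is therefore at most
$$U_j=R_0-W_j+o\le R_0-W_k+o.$$
∎

### EC.2.3. Proof of Lemma 3

Let $D_k\ge H_k$ be the expected final workforce on $\boldsymbol{\mathcal P}^{k,\overline W_k}$. Set
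$$u=(R_0-H_T)^+,\qquad o=\max_{j\in[0:T]}(D_j-R_0+\overline W_j)^+ .$$
The profile $h$ shows that $(o,u)$ is attainable.

Let $j$ attain the maximum defining $o$, and fix $k$. None of the following scenarios has a miss on days $1,\dots,k$. Their cost bounds follow from Jensen's inequality, together with $H_T\ge R_0-u$ and $D_k\le R_0-\overline W_k+o$.

| Predictions | Demand | Expected cost is at least |
|---|---|---|
| $\boldsymbol{\mathcal P}^{\mathrm{hi}}$ | $R_0$ | $c\cdot u$ |
| $\boldsymbol{\mathcal P}^{j,\overline W_j}$ | $R_0-\overline W_j$ | $C\cdot o$ |
| $\boldsymbol{\mathcal P}^{k,\overline W_k}$ | $R_0$ | $c\cdot(\overline W_k-o)^+$ |
| $\boldsymbol{\mathcal P}^{\mathrm{hi}}$ | $R_0-\overline W_k$ | $C\cdot(\overline W_k-u)^+$ |

The largest of the four bounds equals $\Phi_k(o,u)$. Let $\omega_k$ be the corresponding scenario. ∎

### EC.2.4. Proof of Theorem 2

Capping $o$ and $u$ at $R_0$ preserves attainability, after truncating total hires at $R_0$. It also does not increase any $\Phi_k$. The minimum therefore exists by compactness.

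The proof of Lemma 3 uses only monotonicity of the costs and Jensen's inequality, so it applies to convex costs. Playing $\omega_k$ with probability $\pi_k$ gives the lower bound.

For the upper bound, take an earliest plan for a minimizer $(o,u)$. Put
$$V_k=\sum_{t>k}v_t,\qquad \varphi(z)=\max\{C(o+z),\,c(u+z)\}.$$
The function $\varphi$ is convex and nondecreasing, and $\varphi(V_k)=\Phi_k(o,u)$. By Lemma 4, the cost is at most $\varphi(\sum_{t\in M}v_t)$.

Add the terms of this sum in decreasing order of $t$. Just before $v_t$ is added, the partial sum is at most $V_t$. Convexity gives
$$\varphi\Big(\sum_{t\in M}v_t\Big)\le\varphi(0)+\sum_{t\in M}\big(\varphi(V_{t-1})-\varphi(V_t)\big).$$
Each difference is nonnegative, so the expected cost is at most
$$\varphi(V_T)+\sum_{t\in[T]}\delta_t\big(\varphi(V_{t-1})-\varphi(V_t)\big)=\sum_{k\in[0:T]}\pi_k\,\varphi(V_k).$$
∎

### EC.2.5. Proof of Theorem 3

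We reduce from Partition, which is NP-complete (Karp 1972). The input consists of positive integers $w_1,\dots,w_N$ with even sum $2B$. The question is whether $w(S):=\sum_{j\in S}w_j=B$ for some $S\subseteq[N]$.

**Construction.** Let $\eta=1/(16(N+1)B)$, and define
$$q_j=\frac{\eta^{j-1}}{1+\eta+\dots+\eta^N}\quad(j\in[N+1]),\qquad Q=\sum_{j\in[N]}q_j,\qquad r_j=\sum_{i=j+2}^{N+1}q_i .$$
Then $Q+q_{N+1}=1$, $Q\ge q_1\ge1-\eta\ge3/4$ and $r_j\le2\eta\,q_{j+1}$.

There are $T=2N+1$ days. Days $2j-1$ and $2j$ form *block* $j$. Define
$$\lambda_{2j-1}=\frac{w_j}{2q_{j+1}},\qquad \lambda_{2j}=\frac{B}{q_{j+1}},\qquad K=2B+\sum_{t\in[2N]}\lambda_t .$$
Put $K_j=0$ for $j<N$, and $K_N=K$. The daily parameters are as follows.

| Day $t$ | $\Delta_t$ | $\delta_t$ | $1/\rho_t$ |
|---|---|---|---|
| $2j-1$ | $K_j$ | $r_j+q_{j+1}/2$ | $1+\sum_{i<j}q_i/Q$ |
| $2j$ | $K_j+w_j$ | $r_j$ | $1+\sum_{i<j}q_i/Q$ |
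| $T$ | $0$ | $0$ | $2$ |

Finally, set $s=2K$, $[L_0,R_0]=[0,K+B]$, $\boldsymbol\varepsilon=\mathbf 0$, $C=1$ and $c=2Q/q_{N+1}>1$. Both $\delta_t$ and $\rho_t$ are nonincreasing, and all numbers have polynomial bit length.

Let $Y_j$ be the workforce after block $j$, and let $X$ be the final workforce. By summation by parts, the supply used is $2X-\sum_{j\in[N]}q_jY_j/Q$. The supply constraint is therefore
$$2Q(X-K)\le\sum_{j\in[N]}q_jY_j. \tag{6}$$

**If a partition exists, then $\mathrm{OPT}(\boldsymbol\delta)\ge2QB-1/32$.** Suppose $w(S)=B$. Let $A$ be $S$ or its complement, with equal probability. Put
$$z_1=0,\qquad z_{j+1}=z_j+K_j+w_j\mathbf 1\{j\in A\}.$$
Then $z_j\le B$ for $j\le N$, and $z_{N+1}=R_0$.

Independently draw $J\in[N+1]$ with $\Pr[J=j]=q_j$, and set $d=z_J$. On each day $t$ of a block $j\le J$, report $[z_j,z_j+\Delta_t]$. On all other days, report $\{d\}$.

Day $2j$ can miss only if $J\ge j+2$. Day $2j-1$ can miss only if $J\ge j+2$, or if $J=j+1$ and $j\in A$. Thus Assumption 1 holds.

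Fix any algorithm and condition on $A$. Let $Y_j$ and $X$ be its expected workforces on the sequence with $J=N+1$. They satisfy (6). The sequence with $J=j\le N$ agrees with that sequence through block $j$, so its expected cost is at least $Y_j-z_j$. The conditional expected cost is thus at least
$$\sum_{j\in[N]}q_j(Y_j-z_j)+2Q(K+B-X)\ \ge\ 2QB-\sum_{j\in[N]}q_jz_j\ \ge\ 2QB-\eta B\ \ge\ 2QB-\tfrac1{32}.$$

**If no partition exists, then $\mathrm{OPT}(\boldsymbol\delta)\le2QB-1/8$.** Let $\gamma=2QB-B/2-1/4$, which lies in $(0,2B)$. Define
$$\Lambda_j(z)=\sum_{t\le2j}\lambda_t\mathbf 1\{z\notin\mathcal P_t\}.$$
Consider the algorithm that, on day $2j$, raises its workforce to
$$Y_j=\gamma+\min_{z\in[0,R_0]}\big(z+\Lambda_j(z)\big).$$
The minimum exists because the intervals are closed. The levels $Y_j$ are nondecreasing. Taking $z=0$ shows that $Y_j\le K$, so these hires use at most $2K$ units of supply.

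On day $T$ the prediction is $\{d\}$ almost surely. The algorithm then hires until it reaches the predicted value or exhausts the supply.

We claim that its cost is almost surely at most $\gamma+\Lambda_N(d)$. This is clear if $X=d$. If $X>d$, then $X=Y_N\le\gamma+d+\Lambda_N(d)$, as required.

Suppose $X<d$, so that (6) is tight. Let $z_j$ attain the minimum defining $Y_j$. Put $z_{N+1}=d$, $\Lambda_{N+1}=\Lambda_N$ and $\Pi=\sum_{j\in[N+1]}q_j\Lambda_j(z_j)$. Then
$$
\begin{aligned}
q_{N+1}\big(c\cdot(d-X)-\gamma-\Lambda_N(d)\big)
&=2Q(d-K)-\sum_{j\in[N]}q_jz_j-\Pi-\gamma\\
&\le\frac B2+\frac14-\Big(\frac34(R_0-d+z_1)+\Pi\Big).
\end{aligned}
$$
It suffices to prove that
$$\tfrac34(R_0-d+z_1)+\Pi\ \ge\ \tfrac B2+\tfrac14. \tag{7}$$

Both terms on the left are nonnegative. If day $t$ is in block $j$ and $z_{j+1}-z_j>\Delta_t$, then $\mathcal P_t$ excludes $z_j$ or $z_{j+1}$. That day contributes at least $q_{j+1}\lambda_t$ to $\Pi$. If this happens on an even day, then $\Pi\ge B$ and (7) holds.

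Otherwise, $z_{j+1}-z_j\le K_j+w_j$ for every $j$. Let $A=\{j\in[N]:z_{j+1}-z_j>K_j\}$. The odd days give $\Pi\ge w(A)/2$. Summing the increments gives $d-z_1\le K+w(A)$. The left side of (7) is therefore at least
$$\tfrac34\big(B-w(A)\big)^++\tfrac12\,w(A).$$
Since $w(A)$ is an integer different from $B$, this is at least $B/2+1/4$. The claim follows.

Taking expectations, the cost guarantee is at most
$$\gamma+\sum_{t\in[2N]}\lambda_t\delta_t=\gamma+\frac B2+\sum_{j\in[N]}\Big(\frac{w_j}2+B\Big)\frac{r_j}{q_{j+1}}\le2QB-\frac14+2\eta(N+1)B=2QB-\frac18 .$$

Comparing $\mathrm{OPT}(\boldsymbol\delta)$ with $2QB-1/16$ therefore decides Partition. ∎
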